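\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cor}{cor}

\title{Outlier-Robust Regression without Certifiable Hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

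\begin{document}
\maketitle

\begin{abstract}
We give algorithms for least-squares regression in $\R^d$ when an $\eta$ fraction of the examples and labels is adversarially corrupted and the examples are only assumed to be hypercontractive. We need no sum-of-squares certificate of hypercontractivity and no bound on the condition number.

For every fixed $\delta>0$, our first algorithm runs in polynomial time and tolerates $\eta=\Omega(d^{-1/4-\delta})$. The best previous threshold, due to Hopkins and Tiegel, was of order $d^{-1/2}$. Our second algorithm tolerates a constant $\eta$ in time $\exp(O(d^{1/2+\delta}))$, where earlier methods take time exponential in $d$. Under fourth-moment assumptions both have excess error $O(\eta)$, which is optimal.

The results come from new worst-case algorithms for finding a direction with a large moment. We approximate the $2\to k$ norm within $O(d^{1/8-1/(4k)+\delta})$ in polynomial time, which halves the best known exponent for every even $k\ge4$, up to $\delta$. We also approximate the $2\to4$ norm within a constant in time subexponential in $d$.
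\end{abstract}

\section{Introduction}

Klivans, Kothari and Meka \cite{KKM18} showed that least-squares regression can be solved in polynomial time after an adversary has rewritten a constant fraction of the training set. Their theorem requires the examples to be \emph{certifiably} hypercontractive: a moment inequality must hold in every direction, and it must have a low-degree sum-of-squares (SoS) proof. Later work found the optimal error under this hypothesis \cite{ZJS20,BP21} and verified the hypothesis for all subgaussian \cite{DHPT25} and all log-concave \cite{Sto26} distributions.

Statistically, the moment inequality is enough. The SoS proof is there only to make the algorithm efficient, and some hypercontractive distributions have no such proof with a comparable constant \cite{HNW19,HT26}. In this paper we drop the certificate. The best result so far in this setting is due to Hopkins and Tiegel \cite{HT26} and handles a fraction of corruptions of order $d^{-1/2}$. We raise this fraction to nearly $d^{-1/4}$ in polynomial time, and to a constant in subexponential time.

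\subsection{Outlier-Robust Regression}

Let $\cD$ be a distribution of pairs $(x,y)\in\R^d\times\R$ with finite second moments. Write $\err_\cD(\ell)=\E(y-\ip{\ell,x})^2$, let $\ell^*$ be a minimizer, and put $\opt(\cD)=\err_\cD(\ell^*)$. We measure the noise by
\[
\sigma_k=\big(\E(y-\ip{\ell^*,x})^k\big)^{1/k}.
\]
The noise may depend on $x$ in any way.

\begin{definition}[$\eta$-corrupted sample]
An adversary inspects $n$ independent draws from $\cD$ and replaces at most $\eta n$ of them by pairs of its choice. The result is an \emph{$\eta$-corrupted sample} of size $n$.
\end{definition}

From such a sample we want a vector $\hat\ell$ with small \emph{excess error} $\err_\cD(\hat\ell)-\opt(\cD)$.

\subsection{Statement of Results}

We state the fourth-moment case first. The marginal of $\cD$ on $x$ is \emph{$(C,4)$-hypercontractive} if $\E\ip{x,u}^4\le C^2(\E\ip{x,u}^2)^2$ for all $u$.

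\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:intro}
Fix $\delta>0$ and suppose that the marginal of $\cD$ is $(C,4)$-hypercontractive. Given an $\eta$-corrupted sample of size $n=\poly(d,1/\eta)$, one can find, with probability $0.99$, a vector $\hat\ell$ with
\[
\err_\cD(\hat\ell)\le\opt(\cD)+O(C)\,\eta\,\sigma_4^2
\]
\begin{enumerate}
\item[(a)] in time $\poly(n)$, if $\eta\le c\,C^{-2}d^{-1/4-\delta}$;
\item[(b)] in time $\exp(O(d^{1/2+\delta}))\poly(n)$, if $\eta\le c_\delta\,C^{-2}$.
\end{enumerate}
Here $c>0$ is an absolute constant and $c_\delta>0$ depends only on $\delta$.
\end{theorem}

The linear dependence on $\eta$ cannot be improved by any estimator \cite{BP21}. With $k$ hypercontractive moments, the excess error in (a) becomes $O(C)\,\eta\,(\eta d^{1/4+\delta})^{1-4/k}\sigma_k^2$. Wherever this bound applies, it is below the bound $O(C)\eta^{1-2/k}\sigma_k^2$ of \cite{KKM18}. We also do not need bounded labels or a truncated predictor. Table~\ref{tab:compare} gives the comparison.

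\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\hline
 & Certificate assumed & Largest $\eta$ & Excess error$/\sigma_k^2$ & Time\\
\hline
\cite{KKM18} & yes & constant & $\eta^{1-2/k}$ & polynomial\\
\cite{ZJS20,BP21} & yes & constant & $\eta^{2-4/k}$ & polynomial\\
\hline
\cite{HT26} with \cite{BP21} & no & $d^{-1/2}$ & $d^{1/2-1/k}\,\eta^{2-4/k}$ & polynomial\\
This paper & no & $d^{-1/4-\delta}$ & $d^{(1/4+\delta)(1-4/k)}\,\eta^{2-4/k}$ & polynomial\\
\hline
Exhaustive search, $k=4$ & no & constant & $\eta$ & $\exp(O(d))$\\
This paper, $k=4$ & no & constant & $\eta$ & $\exp(O(d^{1/2+\delta}))$\\
\hline
\end{tabular}
\caption{Guarantees with no dependence on the condition number, for constant $C,k,\delta$. For $k=4$, the factor $\sqrt d$ in the third row can be avoided by using the certificate of \cite{HT26} in the algorithm of \cite{ZJS20}; this does not widen the range of $\eta$.}
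\label{tab:compare}
\end{table}

\paragraph{Application to Hypercontractive Norms.}
For $A\in\R^{n\times d}$ let $\norm{A}_{2\to k}=\max_{\norm u_2=1}\norm{Au}_k$. The subroutines behind Theorem~\ref{thm:intro} work on every input. Applied to the rows of $A$, Theorems~\ref{thm:poly} and~\ref{thm:subexp} give the following.

\begin{corollary}\label{cor:norm}
Fix $\delta>0$ and an even $k\ge4$. Then $\norm{A}_{2\to k}$ can be approximated within a factor $O(d^{1/8-1/(4k)+\delta})$ in deterministic polynomial time. Moreover, $\norm{A}_{2\to4}$ can be approximated within a constant factor in randomized time $\exp(O(d^{1/2+\delta}))\poly(n)$.
\end{corollary}

The best previous polynomial-time factor was $d^{1/4-1/(2k)}$ \cite{HT26}, where improving it was left open. For $k=4$ the exponent drops from $1/8$ to $1/16+\delta$.

\subsection{Our Approach}

We outline the case $k=4$. For vectors $a_1,\dots,a_n$, let $T=\sum_ia_i^{\otimes4}$ and $f(u)=\sum_i\ip{a_i,u}^4$. Let $\Lambda$ be the maximum of $f$ on the unit sphere, attained at $v$.

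\paragraph{Part One: From Search to Regression.}
Suppose we can always find a unit vector $u$ with $f(u)\ge\Lambda/\kappa$. Whiten the corrupted examples and run this search on them. If it finds a large fourth moment, then outliers are responsible for most of it and we can reduce their weight. If it does not, every fourth moment is $O(\kappa C^2)$. When $\eta\kappa C^2$ is small, the outliers then carry little of the variance in any direction. A second filter, applied to the residuals, gives an error that does not depend on $\kappa$. This part adapts the two-stage filter of Zhu, Jiao and Steinhardt \cite{ZJS20}.

\paragraph{Part Two: A Power Iteration Driven by the Data.}
The map $u\mapsto T(u,v,v,\cdot)$ multiplies $\ip{u,v}$ by $\Lambda$. We do not know $v$, so we try all the maps $u\mapsto T(u,a_i,a_j,\cdot)$. Along the way we evaluate $f$ on the eigenvectors of certain matrices. Let $\beta$ be the best value seen.

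We prove two estimates. First, in a suitable Euclidean norm, the tensor $T(u,\cdot,\cdot,\cdot)$ is at most $O(\beta\sqrt d)$ times as long as $u$. Second, replacing one copy of $v$ by the best data point improves the normalized correlation by a factor $\sqrt{\Lambda/\beta}$. So some pair $(i,j)$ multiplies the correlation of $u$ with $v$ by $\Omega((\Lambda/\beta)^2/\sqrt d)$. The correlation starts at $\Omega(d^{-1/2})$ and never exceeds $1$. After $O(1/\delta)$ steps this forces $\Lambda/\beta=O(d^{1/4+\delta})$.

\paragraph{Part Three: Shrinking the Dimension.}
With probability $e^{-O(\tau)}$, a Gaussian vector behaves like $\sqrt\tau v$ plus Gaussian noise. From such guesses we build a matrix whose top $O(\tau+d^2/\tau^2)$ eigenvectors span a subspace on which $f$ still reaches $\Omega(\Lambda)$. The obstacle is that $T$, viewed as a $d^2\times d^2$ matrix, may have large eigenvalues, which amplify the noise. If these eigenvalues account for much of $f(v)$, we guess the image of $v\otimes v$ on their eigenspace directly. Otherwise we subtract them from $T$ in all three pairings of its modes. For $\tau\approx d^{1/2+\delta}$, a constant number of rounds brings the dimension down to $O(\tau)$, where we can afford exhaustive search.

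\subsection{Related Work}

Bakshi and Prasad \cite{BP21} determined the optimal rates under certifiable hypercontractivity, including a faster rate for independent noise. Gradient methods \cite{PSBR18,CAT20,JLST21} need no certificate, but their error or their range of $\eta$ depends on the condition number; see also \cite{ABCS26}. Filtering goes back to \cite{DKK16}. For $k=4$ our two scoring rules are those of \cite{ZJS20}, who implement the first with pseudo-expectations. We check that an approximate maximizer suffices, and we extend the second rule to larger $k$.

For the $2\to4$ norm, the work of Guth, Maldague and Urschel \cite{GMU25} yields a factor $d^{1/6}$ after sparsification, and \cite{HT26} obtain $d^{1/8}$. Barak, Kelner and Steurer \cite{BKS14} find, in a subspace promised to nearly contain a sparse $0/1$ vector, a vector whose ratio of $4$-norm to $2$-norm is within $O(d^{1/12})$ of that vector's. Corollary~\ref{cor:norm} improves this as well, without the promise. The algorithms of \cite{BBH12,JWX26} take time $\exp(\tilde O(\sqrt n))$ on $n$ vectors. This is exponential in $d$ for hypercontractive samples, which have $n=\Omega(d^2)$.

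Several of our ingredients come from this literature. Testing a short list of directions, including top eigenvectors of reweighted second-moment matrices, is the method of \cite{GMU25,HT26}, and Lemmas~\ref{lem:probe} and~\ref{lem:rho} are close to estimates in \cite{HT26}. The bound on the Frobenius norm of $T$ in Section~\ref{sec:subexp} appears in \cite{BKS14}. Enumerating data points in place of an unknown optimizer is used in \cite{BH15}, and guessing a correlated random vector is used in \cite{KN08,BGG17}. Our auxiliary norm is a standard Lyapunov construction, as in \cite{BN05}. The new steps are the substitution inequality (Lemma~\ref{lem:sub}), its iteration, and the dimension reduction (Lemma~\ref{lem:reduce}).

\section{Preliminaries and Notation}

\subsection{Notation}

Throughout, $k\ge4$ is even and $s=k-2$. For a vector, matrix or tensor, $\norm\cdot$ is the Euclidean norm of its entries; $\norm\cdot_{\rm op}$ is the operator norm. For $P\succeq0$ let $\norm u_P^2=u^\top Pu$, and let $P^{+/2}$ be the square root of the pseudoinverse. $\Pi_F$ is the orthogonal projection onto a subspace $F$. We identify tensors with multilinear forms, and a dot marks a mode that is left free.

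Running times count real arithmetic operations. We treat the eigendecomposition of a symmetric matrix as an exact polynomial-time primitive, and randomized algorithms may draw standard Gaussians.

\subsection{Distribution Families}

\begin{definition}[Hypercontractivity]
For $C\ge1$, a random vector $x\in\R^d$ is \emph{$(C,k)$-hypercontractive} if $\E\ip{x,u}^k\le(C\,\E\ip{x,u}^2)^{k/2}$ for all $u\in\R^d$.
\end{definition}

Put $\Sigma=\E xx^\top$, which may be singular, and $\xi=y-\ip{\ell^*,x}$ and $\sigma=\sigma_k$. Optimality of $\ell^*$ gives $\E\xi x=0$, so
\begin{equation}\label{eq:excess}
\err_\cD(\ell)-\opt(\cD)=\norm{\ell-\ell^*}_\Sigma^2 .
\end{equation}

\section{Robust Certifiability}\label{sec:cert}

This section shows that two inequalities about a reweighting of the corrupted sample guarantee that weighted least squares is accurate. The inequalities only have to be true; no SoS proof of them is required.

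Let $(x_i,y_i)_{i\le n}$ be the corrupted sample and $\xi_i=y_i-\ip{\ell^*,x_i}$. Call $w\in[0,1/n]^n$ \emph{admissible} if $\sum_iw_i\ge1-16\eta$. Let $\Sigma_w=\sum_iw_ix_ix_i^\top$, and let $\ell_w$ minimize $\sum_iw_i(y_i-\ip{\ell,x_i})^2$.

\begin{definition}[Regular sample]\label{def:regular}
The sample is \emph{regular} if there is $G\subseteq[n]$ with $|G|\ge(1-4\eta)n$ such that, for all admissible $w$ and all $u\in\R^d$,
\begin{gather}
\tfrac12\norm u_\Sigma^2\le\sum_{i\in G}w_i\ip{x_i,u}^2\le2\norm u_\Sigma^2,\label{eq:R1}\\
\sum_{i\in G}w_i\ip{x_i,u}^k\le2C^{k/2}\norm u_\Sigma^k,\qquad\sum_{i\in G}w_i\xi_i^k\le2\sigma^k,\label{eq:R2}\\
\Big|\sum_{i\in G}w_i\xi_i\ip{x_i,u}\Big|\le20\sqrt C\,\sigma\,\eta^{1-2/k}\norm u_\Sigma.\label{eq:R3}
\end{gather}
\end{definition}

In the rest of this section the sample is regular and $\kappa\ge1$ is a parameter with
\begin{equation}\label{eq:small}
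C(\kappa\eta)^{1-2/k}\le\tfrac1{320}.
\end{equation}
Set $\theta=\kappa^{1/2-2/k}\eta^{1-2/k}$. Then $\theta^2=\eta(\kappa\eta)^{1-4/k}$ and $C\theta\le1/320$.

\begin{lemma}[Certifying the covariance]\label{lem:cov}
Suppose that $\bar w$ is admissible and
\begin{equation}\label{eq:cert1}
\sum_i\bar w_i\ip{x_i,u}^k\le4\kappa^{s/2}\big(2C\norm u_{\Sigma_{\bar w}}^2\big)^{k/2}\quad\text{for all }u.
\end{equation}
Then $\Sigma_{\bar w}\preceq4\Sigma$.
\end{lemma}

\begin{proof}
The weight outside $G$ is at most $4\eta$. By H\"older's inequality and \eqref{eq:cert1},
\[
\sum_{i\notin G}\bar w_i\ip{x_i,u}^2\le(4\eta)^{1-2/k}\Big(\sum_i\bar w_i\ip{x_i,u}^k\Big)^{2/k}\le8C(\kappa\eta)^{1-2/k}\norm u_{\Sigma_{\bar w}}^2\le\tfrac12\norm u_{\Sigma_{\bar w}}^2 .
\]
So $G$ contributes at least half of $\norm u^2_{\Sigma_{\bar w}}$, and \eqref{eq:R1} finishes the proof.
\end{proof}

\begin{lemma}[Certifying the hypothesis]\label{lem:hyp}
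Let $\bar w$ be as in Lemma~\ref{lem:cov}, and let $w\le\bar w$ be admissible. Put $r_i=y_i-\ip{\ell_w,x_i}$, and suppose that $\nu\ge0$ satisfies
\begin{equation}\label{eq:cert2}
\sum_iw_ir_i^s\ip{x_i,u}^2\le C\nu^s\norm u_{\Sigma_w}^2\quad\text{for all }u.
\end{equation}
Then $\norm{\ell_w-\ell^*}_\Sigma\le40\sqrt C\,\theta\,(\sigma+\nu)$.
\end{lemma}

\begin{proof}
Let $h=\ell_w-\ell^*$ and $\Delta=\norm h_\Sigma$. We have $\ip{x_i,h}=\xi_i-r_i$, and the normal equations give $\sum_iw_ir_i\ip{x_i,h}=0$. Hence
\[
\tfrac12\Delta^2\le\sum_{i\in G}w_i\ip{x_i,h}^2=\sum_{i\in G}w_i\xi_i\ip{x_i,h}+\sum_{i\notin G}w_ir_i\ip{x_i,h}.
\]
The first sum on the right is at most $20\sqrt C\sigma\theta\Delta$ by \eqref{eq:R3}. For the second, apply H\"older's inequality with the weights $\frac1s$, $\frac{k-4}{ks}$ and $1-\frac2k$, which add up to $1$. (The middle factor is absent when $k=4$.) Using \eqref{eq:cert1}, \eqref{eq:cert2} and $\Sigma_w\preceq\Sigma_{\bar w}\preceq4\Sigma$,
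\begin{align*}
\sum_{i\notin G}w_i|r_i\ip{x_i,h}|
&\le\Big(\sum_iw_ir_i^s\ip{x_i,h}^2\Big)^{\frac1s}\Big(\sum_iw_i\ip{x_i,h}^k\Big)^{\frac{k-4}{ks}}(4\eta)^{1-\frac2k}\\
&\le(4C\nu^s\Delta^2)^{\frac1s}\big(4\kappa^{s/2}(8C\Delta^2)^{k/2}\big)^{\frac{k-4}{ks}}(4\eta)^{1-\frac2k}\le12\sqrt C\,\nu\theta\Delta .
\end{align*}
Therefore $\Delta\le\sqrt C\theta(40\sigma+24\nu)$.
\end{proof}

\section{Finding Directions with Large Moments}\label{sec:find}

Here $a_1,\dots,a_n\in\R^d$ are arbitrary. Let
\[
T=\sum_ia_i^{\otimes k},\qquad f(u)=\sum_i\ip{a_i,u}^k,\qquad\Lambda(F)=\max_{u\in F,\ \norm u\le1}f(u),\qquad\Lambda=\Lambda(\R^d).
\]
A \emph{$\gamma$-finder} is an algorithm that returns a unit vector $u$ with $f(u)\ge\Lambda/\gamma$. We may assume $\Lambda>0$. We construct two finders.

\begin{theorem}\label{thm:poly}
For every even $k\ge4$ and integer $m\ge1$, there is a deterministic $\gamma$-finder with $\gamma=\sqrt2\,d^{s/8+1/(4m)}$ that runs in time $n^{sm}\poly(n,d^k)$.
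\end{theorem}

\begin{theorem}\label{thm:subexp}
For $k=4$, $\delta\in(0,1/2]$ and $\zeta\in(0,1/2]$, there is a randomized $\gamma$-finder with $\gamma=\delta^{-O(1)}$ that fails with probability at most $\zeta$ and runs in time $\exp(O(d^{1/2+\delta}\log(1/\delta)))\poly(n)\log(1/\zeta)$.
\end{theorem}

Both proofs use the following fact.

\begin{fact}\label{fact:max}
Let $v$ be a unit vector with $f(v)=\Lambda$. Then $\sum_i\ip{a_i,v}^{k-1}a_i=\Lambda v$, and $\Lambda(F)\ge\norm{\Pi_Fv}^k\Lambda$ for every subspace $F$.
\end{fact}

\begin{proof}
The identity is the Lagrange condition at $v$. With H\"older's inequality it gives
\[
\Lambda\norm{\Pi_Fv}^2=\sum_i\ip{a_i,v}^{k-1}\ip{a_i,\Pi_Fv}\le\Lambda^{1-1/k}\Lambda(F)^{1/k}\norm{\Pi_Fv}.\qedhere
\]
\end{proof}

\subsection{A Polynomial-Time Finder}

The algorithm builds a list of unit vectors, called candidates, and returns the best one. For $Q\succeq0$ let
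\[
H_Q=\sum_i(a_i^\top Qa_i)^{s/2}\,a_ia_i^\top .
\]
To \emph{probe} $Q$ is to add to the candidates an orthonormal eigenbasis of $Q$ and a top unit eigenvector of $H_Q$.

We also need a norm adapted to $T$. For $J\in[d]^s$ let $T_J=T(e_{J_1},\dots,e_{J_s},\cdot,\cdot)$. Define a linear map on symmetric matrices by
\[
\Phi(R)=\sum_JT_JRT_J=\sum_{i,j}\ip{a_i,a_j}^s(a_i^\top Ra_j)\,a_ia_j^\top .
\]
The first formula shows that $\Phi$ preserves positive semidefiniteness. Since $s$ is even, the second shows that $\Phi$ is a self-adjoint, positive semidefinite, nonzero operator for the trace inner product. Let $\rho>0$ be its largest eigenvalue, and put
\[
P=\Big(\mathrm{id}-\frac{\Phi}{2\rho}\Big)^{-1}(I)=\sum_{t\ge0}\Big(\frac\Phi{2\rho}\Big)^t(I).
\]
Then $P=I+\Phi(P)/(2\rho)$ and $\norm P\le2\sqrt d$. Consequently
\begin{equation}\label{eq:P}
P\succeq I,\qquad\Phi(P)\preceq2\rho P,\qquad\Tr P\le2d .
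\end{equation}

\begin{alg}[Polynomial-time finder]\label{alg:poly}\mbox{}
\begin{description}
\item[Given:] vectors $a_1,\dots,a_n$ and integers $k,m$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Probe $I$ and every $a_ia_i^\top$. Compute $P$. Set $L_0=\{e_1,\dots,e_d\}$.
\item For $t=0,\dots,m-1$, every $u\in L_t$ and every $(i_1,\dots,i_s)\in[n]^s$:
\begin{enumerate}
\item For $0\le j\le s$, let $\Psi_j$ be the tensor of order $s+1-j$ obtained from $T(u,a_{i_1},\dots,a_{i_j},\cdot,\dots,\cdot)$ by applying $P^{1/2}$ to its last mode.
\item For $0\le j<s$, let $B_j$ be the linear map $b\mapsto\Psi_j(b,\cdot,\dots,\cdot)$, and probe $B_j^\top B_j$.
\item Add $T(u,a_{i_1},\dots,a_{i_s},\cdot)$ to $L_{t+1}$.
\end{enumerate}
\item Output the candidate with the largest value of $f$.
\end{enumerate}
\end{description}
\end{alg}

Let $\beta$ be the value of $f$ at the output. It is positive because the candidates include a basis. Fix a unit maximizer $v$ of $f$.

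\begin{lemma}[Probing]\label{lem:probe}
If $Q$ is probed, then $\norm{H_Q}_{\rm op}\le\beta(\Tr Q)^{s/2}$.
\end{lemma}

\begin{proof}
Write $Q=\sum_j\lambda_jq_jq_j^\top$, where the $q_j$ are candidates. By the triangle inequality in $\ell_{k/2}$,
\[
\Big(\sum_i(a_i^\top Qa_i)^{k/2}\Big)^{2/k}\le\sum_j\lambda_jf(q_j)^{2/k}\le\beta^{2/k}\Tr Q .
\]
Let $u$ be the candidate that is a top eigenvector of $H_Q$. By H\"older's inequality,
\[
\norm{H_Q}_{\rm op}=\sum_i(a_i^\top Qa_i)^{s/2}\ip{a_i,u}^2\le\Big(\sum_i(a_i^\top Qa_i)^{k/2}\Big)^{s/k}f(u)^{2/k}\le\beta(\Tr Q)^{s/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rho}
We have $\rho\le\beta^2d^{s/2}$.
\end{lemma}

\begin{proof}
For symmetric $R$, apply Lemma~\ref{lem:probe} first to each $a_ia_i^\top$ and then to $I$:
\[
\ip{R,\Phi(R)}=\sum_i(Ra_i)^\top H_{a_ia_i^\top}(Ra_i)\le\beta\sum_i\norm{a_i}^s\norm{Ra_i}^2=\beta\Tr(RH_IR)\le\beta^2d^{s/2}\norm R^2.\qedhere
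\]
\end{proof}

The next lemma is the main step. The further $\beta$ is from $\Lambda$, the more we gain by substituting a data point for $v$. Recall that $\norm B$ is the Frobenius norm.

\begin{lemma}[Substitution]\label{lem:sub}
Let $B$ be a linear map from $\R^d$ to a Euclidean space such that $B^\top B$ is probed, and let $z$ satisfy $\ip{Bv,z}\ne0$. Then some $i$ has $Ba_i\ne0$ and
\[
\frac{|\ip{Ba_i,z}|}{\norm{Ba_i}}\ge\Big(\frac\Lambda\beta\Big)^{1/s}\,\frac{|\ip{Bv,z}|}{\norm B}.
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact:max}, $\Lambda\ip{Bv,z}=\sum_i\ip{a_i,v}^{k-1}\ip{Ba_i,z}$. In particular some $Ba_i$ is nonzero. Let $\mu$ be the largest of the ratios $|\ip{Ba_i,z}|/\norm{Ba_i}$ over such $i$. Since $k-1=\frac2s+k(1-\frac1s)$, H\"older's inequality gives
\[
\Lambda|\ip{Bv,z}|\le\mu\sum_i|\ip{a_i,v}|^{k-1}\norm{Ba_i}\le\mu\Big(\sum_i\ip{a_i,v}^2\norm{Ba_i}^s\Big)^{1/s}\Lambda^{1-1/s}.
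\]
The sum in parentheses is $v^\top H_{B^\top B}\,v$, which is at most $\beta\norm B^s$ by Lemma~\ref{lem:probe}. Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The running time follows from $|L_t|\le dn^{st}$. For $u\ne0$ define $\cor(u)=|\ip{u,v}|/\norm u_P$. By \eqref{eq:P}, $\cor(u)\le1$. Also $1=\sum_j\cor(e_j)^2P_{jj}$, so some $u\in L_0$ has $\cor(u)\ge(2d)^{-1/2}$.

Suppose $t<m$ and $u\in L_t$ has $\cor(u)>0$. We choose $i_1,\dots,i_s$ one at a time. Let $z_j=v^{\otimes(s-j)}\otimes P^{-1/2}v$. By Fact~\ref{fact:max}, \eqref{eq:P} and Lemma~\ref{lem:rho},
\[
\ip{\Psi_0,z_0}=T(u,v,\dots,v)=\Lambda\ip{u,v},\qquad\norm{\Psi_0}^2=u^\top\Phi(P)u\le2\beta^2d^{s/2}\norm u_P^2 .
\]
Once $i_1,\dots,i_j$ are fixed, so is $B_j$, and the algorithm probes $B_j^\top B_j$. We have $\norm{B_j}=\norm{\Psi_j}$, $\ip{B_jv,z_{j+1}}=\ip{\Psi_j,z_j}$ and $B_ja_{i_{j+1}}=\Psi_{j+1}$. Lemma~\ref{lem:sub} therefore supplies $i_{j+1}$ with
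\[
\frac{|\ip{\Psi_{j+1},z_{j+1}}|}{\norm{\Psi_{j+1}}}\ge\Big(\frac\Lambda\beta\Big)^{1/s}\frac{|\ip{\Psi_j,z_j}|}{\norm{\Psi_j}}>0 .
\]
After $s$ steps, $\Psi_s=P^{1/2}u'$ for a vector $u'\in L_{t+1}$, and the left side equals $\cor(u')$. Thus
\[
\cor(u')\ge\frac{(\Lambda/\beta)^2}{\sqrt2\,d^{s/4}}\,\cor(u).
\]
Applying this $m$ times gives $\big((\Lambda/\beta)^2/(\sqrt2d^{s/4})\big)^m\le\sqrt{2d}$. Hence
\[
\Lambda/\beta\le2^{1/4}d^{s/8}(2d)^{1/(4m)}\le\sqrt2\,d^{s/8+1/(4m)}.\qedhere
\]
\end{proof}

\subsection{A Subexponential-Time Finder}\label{sec:subexp}

In this subsection $k=4$. We first record the cost of guessing a noisy copy of an unknown vector.

\begin{fact}\label{fact:guess}
Let $g$ be a standard Gaussian vector, $h$ a fixed vector and $\mathcal E$ a measurable set. If $\Pr[g+h\in\mathcal E]\ge1/2$, then $\Pr[g\in\mathcal E]\ge e^{-\norm h^2}/4$.
\end{fact}

\begin{proof}
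The density of $g+h$ relative to that of $g$ has second moment $e^{\norm h^2}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Dimension reduction]\label{lem:reduce}
There are absolute constants $K\ge1$ and $c_0\in(0,1)$ and a randomized polynomial-time procedure with the following property. Given $\tau\ge K$ and a subspace $E\subseteq\R^d$ of dimension at most $D$, it outputs $O(d^2)$ subspaces of $E$, each of dimension at most $K(\tau+D^2/\tau^2)$. With probability at least $e^{-2\tau}/4$, one of them, $F$, has $\Lambda(F)\ge c_0\Lambda(E)$.
\end{lemma}

\begin{proof}
Assume $\Lambda(E)>0$. Restricting to a subspace means projecting all the $a_i$ onto it. The phrase ``top $p$ eigenvectors'' refers to the algebraically largest eigenvalues, and means all eigenvectors if there are fewer than $p$. The procedure will be invariant under scaling the $a_i$, so we may normalize them in the analysis.

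\medskip\noindent\emph{Step 1: removing heavy slices.}
Restrict to $E$. In an orthonormal basis $(e_j)$ of $E$, the Cauchy--Schwarz inequality gives $\sum_i\norm{a_i}^4=\sum_{j,l}T(e_j,e_j,e_l,e_l)\le D^2\Lambda(E)$. Therefore
\begin{equation}\label{eq:frob}
\norm T^2=\sum_if(a_i)\le\Lambda(E)\sum_i\norm{a_i}^4\le D^2\Lambda(E)^2 .
\end{equation}
The quadratic form $u\mapsto\norm{T(u,\cdot,\cdot,\cdot)}^2$ has trace $\norm T^2$. Output the span $F_0$ of its top $\lceil D^2/\tau^2\rceil$ eigenvectors, and let $E'$ be the orthogonal complement of $F_0$ in $E$. On unit vectors of $E'$ the form is at most $\tau^2\Lambda(E)^2$.

By Fact~\ref{fact:max}, one of $\Lambda(F_0)$ and $\Lambda(E')$ is at least $\Lambda(E)/4$. In the first case we are done, so assume the second. From now on restrict to $E'$, normalize $\Lambda(E')=1$, and let $v$ be a unit maximizer of $f$ on $E'$. Restriction does not increase the norm of a tensor, and \eqref{eq:frob} applies to $E'$ too. So
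\begin{equation}\label{eq:slices}
\norm T\le D,\qquad\norm{T(v,\cdot,\cdot,\cdot)}\le4\tau .
\end{equation}

\medskip\noindent\emph{Step 2: the remaining subspaces.}
Let $M(R)=\sum_i(a_i^\top Ra_i)a_ia_i^\top$. This is a positive semidefinite operator on all square matrices over $E'$, and its range consists of symmetric matrices. For each $j=0,\dots,(\dim E')^2$, let $M_1$ be the part of the spectral decomposition of $M$ on its top $j$ eigenvectors. Define
\begin{align*}
S(u_1,u_2,u_3,u_4)&=\ip{u_1u_2^\top,M_1(u_3u_4^\top)},\\
T'(u_1,u_2,u_3,u_4)&=T(u_1,u_2,u_3,u_4)-S(u_1,u_2,u_3,u_4)\\
&\qquad-S(u_1,u_3,u_2,u_4)-S(u_1,u_4,u_2,u_3).
\end{align*}
The tensor $S$ is symmetric within its first pair, within its second pair, and under exchanging the pairs. Hence $T'$ is fully symmetric. Draw a matrix $Z$ and vectors $g,g'$ with independent standard Gaussian entries, and form the symmetric matrices
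\[
W_1=\tau^{-1/2}M_1^{1/2}(Z),\qquad W_2=\tau^{-1}T'(g,g',\cdot,\cdot).
\]
For each of them, output the span of its top $p=\lceil2^{22}(\tau+D^2/\tau^2)\rceil$ eigenvectors.

\medskip\noindent\emph{Step 3: deterministic estimates.}
We analyze the value of $j$ for which $M_1$ consists of the eigenvalues larger than $\tau$. Then
\[
0\preceq M_1\preceq M,\qquad M_1^2\preceq M^2,\qquad M_1\preceq M^2/\tau,\qquad(M-M_1)^2\preceq\tau M .
\]
Put $A=S(v,v,\cdot,\cdot)$, $N=S(v,\cdot,v,\cdot)$ and $\alpha=S(v,v,v,v)\in[0,1]$. Note that $Av=Nv$. For a unit vector $u$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:AN}
u^\top Au\le\sqrt{f(u)},\qquad0\le u^\top Nu\le T(v,u,v,u)\le1 .
\end{equation}
Summing over an orthonormal basis of $E'$,
\[
\Tr N\le\tau^{-1}\sum_l\norm{M(ve_l^\top)}^2=\tau^{-1}\norm{T(v,\cdot,\cdot,\cdot)}^2\le16\tau ,
\]
so $\norm N\le4\sqrt\tau$. From $M_1^2\preceq M^2$ we get $\norm S\le\norm T$ and $\norm{S(v,\cdot,\cdot,\cdot)}\le\norm{T(v,\cdot,\cdot,\cdot)}$. Finally,
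\[
T'(v,v,\cdot,\cdot)=(M-M_1)(vv^\top)-2N,\qquad T'(v,v,v,\cdot)=v-3Nv,
\]
and $\norm{(M-M_1)(vv^\top)}^2\le\tau f(v)=\tau$. Together with \eqref{eq:slices}, these give
\begin{equation}\label{eq:Tprime}
\norm{T'}\le4D,\quad\norm{T'(v,\cdot,\cdot,\cdot)}\le16\tau,\quad\norm{T'(v,v,\cdot,\cdot)}\le9\sqrt\tau,\quad\norm{T'(v,v,v,\cdot)}\le2 .
\end{equation}

\medskip\noindent\emph{Step 4: shifting the Gaussians.}
We shift the Gaussians by a vector of squared length at most $2\tau$, and select $W\in\{W_1,W_2\}$ together with a matrix $\Xi$.

If $\alpha\ge1/6$, replace $Z$ by $Z+\sqrt\tau M_1^{1/2}(vv^\top)$ and take $W=W_1$. The shift has squared length $\tau\alpha$. Now $W=A+\Xi$, where $\Xi=\tau^{-1/2}M_1^{1/2}(Z)$ is centered. We have
\[
\E\norm\Xi^2=\frac{\Tr M_1}\tau\le\frac{D^2}{\tau^2},\qquad\E\norm{Wv}^2=\norm{Nv}^2+\frac{\Tr N}\tau\le17 .
\]
The variable $v^\top Wv$ has mean $\alpha\ge1/6$ and variance $\alpha/\tau$.

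If $\alpha<1/6$, shift both $g$ and $g'$ by $\sqrt\tau v$ and take $W=\Xi=W_2$. Every symmetric bilinear map $Y$ into a Euclidean space satisfies
\[
\E\norm{Y(v+g/\sqrt\tau,\,v+g'/\sqrt\tau)}^2=\norm{Y(v,v)}^2+\frac2\tau\norm{Y(v,\cdot)}^2+\frac1{\tau^2}\norm Y^2 .
\]
Apply this to $T'$ with zero, one and two of its last modes contracted with $v$. By \eqref{eq:Tprime},
\[
\E\norm\Xi^2\le81\tau+512\tau+16D^2/\tau^2,\qquad\E\norm{Wv}^2\le4+162+256,
\]
and $v^\top Wv$ has mean $1-3\alpha\ge1/2$ and variance at most $89/\tau$.

In both cases, if $K$ is large enough, the inequalities of Chebyshev and Markov show that each of the following fails with probability at most $1/6$:
\begin{equation}\label{eq:event}
v^\top Wv\ge\tfrac18,\qquad\norm{Wv}\le60,\qquad\norm\Xi^2\le3600(\tau+D^2/\tau^2).
\end{equation}
In both cases we also have $u^\top(W-\Xi)u\le\sqrt{f(u)}$ for all unit $u$, by \eqref{eq:AN}.

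\medskip\noindent\emph{Step 5: the top eigenspace has a large value.}
Assume \eqref{eq:event}, and let $F$ be the span of the top $p$ eigenvectors of $W$. If $F=E'$, then $\Lambda(F)=1$. Otherwise there are two possibilities.

Suppose the $p$-th eigenvalue is at least $1/16$. Since $\norm\Xi^2\le p/2^{10}$, one of the top $p$ unit eigenvectors $u$ has $|u^\top\Xi u|\le1/32$. For this vector $\sqrt{f(u)}\ge1/32$, so $\Lambda(F)\ge2^{-10}$.

Suppose instead that the $p$-th eigenvalue is less than $1/16$. Then $W\preceq I/16$ on $F^\perp$, and
\[
\tfrac18\le v^\top Wv\le\ip{\Pi_Fv,Wv}+\tfrac1{16}\le60\norm{\Pi_Fv}+\tfrac1{16}.
\]
So $\norm{\Pi_Fv}\ge1/960$, and Fact~\ref{fact:max} gives $\Lambda(F)\ge960^{-4}$.

Thus $\Lambda(F)\ge960^{-4}\Lambda(E')$ with probability at least $1/2$ under the shifted distribution. By Fact~\ref{fact:guess}, it holds with probability at least $e^{-2\tau}/4$ for the Gaussians that the procedure draws. Take $c_0=960^{-4}/4$.
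\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subexp}]
Let $\tau=2Kd^{1/2+\delta}$, $D_0=d$ and $D_{t+1}=K(\tau+D_t^2/\tau^2)$. Start from $\R^d$, and in each round apply Lemma~\ref{lem:reduce} to every subspace produced in the previous round. After $t$ rounds all dimensions are at most $D_t$. Stop at the first $t=t^*$ with $D_t\le2K\tau$.

To bound $t^*$, let $b_t=2KD_t/\tau^2$, so that $b_0\le d^{-2\delta}$. As long as $D_t^2\ge\tau^3$, we have both $b_{t+1}\le b_t^2$ and $b_t\ge2K\tau^{-1/2}>d^{-1/2}$. Hence $D_t^2<\tau^3$ for some $t\le\log_2(1/\delta)$, and then $D_{t+1}\le2K\tau$. So $t^*\le1+\log_2(1/\delta)$.

In each of the $O(d^2)^{t^*}$ final subspaces $F$, evaluate $f$ on a $\frac12$-net of the unit sphere. This takes time $e^{O(\tau)}\poly(n,d)$. Since $f^{1/4}$ is a seminorm, the best net point has value at least $\Lambda(F)/16$. With probability at least $(e^{-2\tau}/4)^{t^*}$ we therefore see a value of at least $c_0^{t^*}\Lambda/16=\delta^{O(1)}\Lambda$. Repeat the whole process $\lceil(4e^{2\tau})^{t^*}\ln(1/\zeta)\rceil$ times and return the best vector seen.
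\end{proof}

\section{Algorithm}

\subsection{Robust Least Squares Regression}

We now state the main theorem in full.

\begin{theorem}\label{thm:main}
Let $k\ge4$ be even, and let $\cD$ have a $(C,k)$-hypercontractive marginal and $\sigma_k<\infty$. Let $\delta\in(0,1/2]$, $\eta,\zeta\in(0,1)$ and $n\ge12d^k/(\eta^2\zeta)$. Algorithm~\ref{alg:main} can be run in either of two ways:
\begin{enumerate}
\item[(a)] with $\kappa=\sqrt2\,d^{1/4+\delta}$, in deterministic time $n^{1/(2\delta)+O(k)}$;
\item[(b)] for $k=4$, with $\kappa=\delta^{-O(1)}$, in randomized time $\exp(O(d^{1/2+\delta}\log(1/\delta)))\poly(n)$.
\end{enumerate}
In either case, suppose that $C(\kappa\eta)^{1-2/k}\le1/320$. Given an $\eta$-corrupted sample of size $n$, the algorithm outputs, with probability at least $1-\zeta$, a vector $\hat\ell$ with
\[
\err_\cD(\hat\ell)\le\opt(\cD)+O(C)\cdot\eta\,(\kappa\eta)^{1-4/k}\,\sigma_k^2 .
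\]
All implicit constants are absolute. The algorithm is not given $C$, $\sigma_k$ or $\Sigma$.
\end{theorem}

In particular, the output has zero error when $y=\ip{\ell^*,x}$ almost surely.

The algorithm calls the following \emph{filter} twice. Its inputs are initial weights $w^0$ and a rule that assigns scores $\omega_i\ge0$ to a weight vector $w$. Let $V(w)=\sum_iw_i\omega_i$. Starting from $w^0$, the filter repeatedly computes the scores and updates
\[
w_i\leftarrow w_i\Big(1-\frac{\omega_i}{\max_{j:\,w_j>0}\omega_j}\Big).
\]
It stops when $V(w)=0$, or when the update would bring the total weight below $\sum_iw_i^0-8\eta$; that update is rejected. It returns the visited vector with the smallest $V$. Each update sets a positive weight to zero, so at most $n+1$ vectors are visited.

\begin{alg}[Robust regression by two filters]\label{alg:main}\mbox{}
\begin{description}
\item[Given:] $\eta$, $k$, an $\eta$-corrupted sample $(x_i,y_i)_{i\le n}$, and a $\kappa^{s/2}$-finder.
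\item[Operation:] For the current weights $w$, write $z_i=\Sigma_w^{+/2}x_i$ and $r_i=y_i-\ip{\ell_w,x_i}$.
\begin{enumerate}
\item Run the filter from the uniform weights $1/n$ with scores $\omega_i=\ip{z_i,u}^k$, where $u$ is the output of the finder on the vectors $w_i^{1/k}z_i$. Call the result $\bar w$.
\item Run the filter from $\bar w$ with scores $\omega_i=r_i^s\ip{z_i,u}^2$, where $u$ is a top unit eigenvector of $\sum_iw_ir_i^sz_iz_i^\top$. Call the result $\hat w$.
\item Output $\hat\ell=\ell_{\hat w}$.
\end{enumerate}
\end{description}
\end{alg}

\subsection{Analysis of the Algorithm}

The analysis has a deterministic part and a sampling part.

\begin{lemma}[Bounding the optimization error]\label{lem:opt}
Suppose that the sample is regular, \eqref{eq:small} holds, and every call to the finder succeeds. Then $\norm{\hat\ell-\ell^*}_\Sigma\le400\sqrt C\,\theta\sigma$.
\end{lemma}

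\begin{lemma}[Bounding the generalization error]\label{lem:gen}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\zeta/2$ over the uncorrupted draws, every $\eta$-corruption of them is regular.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), use Theorem~\ref{thm:poly} with $m=\lceil1/(2s\delta)\rceil$. Then $\gamma\le\kappa^{s/2}$ and $sm\le1/(2\delta)+s$. For (b), use Theorem~\ref{thm:subexp} with failure probability $\zeta/(2n+2)$, and put $\kappa=\gamma$. The finder is called at most $n+1$ times. Since $n\ge d^k$ and $n\ge1/\zeta$, the running times follow. With probability at least $1-\zeta$, the sample is regular and all calls succeed. Lemma~\ref{lem:opt} and \eqref{eq:excess} then bound the excess error by $400^2C\theta^2\sigma^2$, as claimed.
\end{proof}

\subsubsection{Bounding the Optimization Error}

We use the usual invariant of the filter.

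\begin{lemma}\label{lem:filter}
Let $|G|\ge(1-4\eta)n$, $w^0\in[0,1/n]^n$ and $V_0\ge0$. Suppose that every visited $w$ with $V(w)>V_0$ satisfies $\sum_{i\in G}w_i\omega_i\le V(w)/2$. Then the filter returns a vector with $V\le V_0$.
\end{lemma}

\begin{proof}
Otherwise $V(w)>V_0\ge0$ at every visited vector, so the filter stopped by rejecting an update. Every update, including the rejected one, removes at least half of its weight from outside $G$. The weight outside $G$ is at most $4\eta$ initially. So all these updates together remove at most $8\eta$, and the last one would not have been rejected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Each stage removes weight at most $8\eta$, so every visited $w$ is admissible. For a unit vector $u$, the vector $u'=\Sigma_w^{+/2}u$ satisfies $\ip{z_i,u}=\ip{x_i,u'}$ and $\norm{u'}_{\Sigma_w}\le1$. By \eqref{eq:R1}, $\norm{u'}_\Sigma^2\le2$. Then \eqref{eq:R2} gives
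\begin{equation}\label{eq:goodk}
\sum_{i\in G}w_i\ip{z_i,u}^k\le2(2C)^{k/2}.
\end{equation}
In the other direction, if $w_i>0$ then $x_i$ lies in the range of $\Sigma_w$, so
\begin{equation}\label{eq:white}
\ip{x_i,u}=\ip{z_i,\Sigma_w^{1/2}u}\quad\text{for all }u\in\R^d.
\end{equation}

\emph{First stage.} By \eqref{eq:goodk}, Lemma~\ref{lem:filter} applies with $V_0=4(2C)^{k/2}$. So the finder returned a value of at most $V_0$ at $\bar w$. Its guarantee implies $\sum_i\bar w_i\ip{z_i,u}^k\le\kappa^{s/2}V_0$ for all unit $u$. By \eqref{eq:white}, this gives \eqref{eq:cert1}.

\emph{Second stage.} Let $w\le\bar w$ be a visited vector. Define $\nu\ge0$ by $V(w)=C\nu^s$, and let $\Delta=\norm{\ell_w-\ell^*}_\Sigma$. Since $V(w)$ is the top eigenvalue of $\sum_iw_ir_i^sz_iz_i^\top$, \eqref{eq:white} gives \eqref{eq:cert2}. Lemma~\ref{lem:hyp} yields
\begin{equation}\label{eq:Delta}
\sqrt C\Delta\le40C\theta(\sigma+\nu)\le(\sigma+\nu)/8 .
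\end{equation}
By \eqref{eq:R2} and the triangle inequality, $(\sum_{i\in G}w_ir_i^k)^{1/k}\le2^{1/k}(\sigma+\sqrt C\Delta)$. H\"older's inequality and \eqref{eq:goodk} now give
\[
\sum_{i\in G}w_i\omega_i\le\Big(\sum_{i\in G}w_ir_i^k\Big)^{s/k}\Big(\sum_{i\in G}w_i\ip{z_i,u}^k\Big)^{2/k}\le4C(\sigma+\sqrt C\Delta)^s .
\]
If $\nu>9\sigma$, then $\sigma+\sqrt C\Delta\le\nu/4$ by \eqref{eq:Delta}, so the right side is at most $V(w)/4$. Hence Lemma~\ref{lem:filter} applies with $V_0=C(9\sigma)^s$, and $\nu\le9\sigma$ at $\hat w$. The first inequality in \eqref{eq:Delta} completes the proof.
\end{proof}

\subsubsection{Bounding the Generalization Error}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
In this proof $(x_i,y_i)$ denote the uncorrupted draws; the set $G$ will contain only indices that the adversary left alone. Almost surely these $x_i$ lie in the range of $\Sigma$. After restricting to that range and changing coordinates, we may assume $\Sigma=I$ in dimension at most $d$. Note that $C\eta\le C\eta^{1-2/k}\le1/320$.

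The triangle inequality in $L_{k/2}$ gives $\E\norm x^k\le(Cd)^{k/2}$. Let $\chi$ be the indicator of the event
\[
\norm x^k\le(Cd)^{k/2}/\eta\quad\text{and}\quad\xi^k\le\sigma^k/\eta .
\]
By Markov's inequality, $\E(1-\chi)\le2\eta$. By H\"older's inequality and $\E\xi x=0$, every unit $u$ satisfies
\[
\E(1-\chi)\ip{x,u}^2\le2C\eta^{1-2/k}\le\tfrac18,\qquad|\E\chi\xi\ip{x,u}|\le2\sqrt C\sigma\eta^{1-2/k}.
\]
Apply Chebyshev's inequality, in the Euclidean norm, to the empirical means of five variables:
\[
\begin{array}{l|ccccc}
\text{variable}&1-\chi&\chi x^{\otimes k}&\chi\xi^k&\chi xx^\top&\chi\xi x\\\hline
\text{second moment at most}&2\eta&(Cd)^k/\eta&\sigma^{2k}/\eta&C^2d^2&Cd\sigma^2\\
\text{allowed deviation}&\eta&C^{k/2}&\sigma^k&1/8&\sqrt C\sigma\eta
\end{array}
\]
(If $\sigma=0$, the third and fifth variables vanish.) The failure probabilities add up to at most $6d^k/(\eta^2n)\le\zeta/2$. Suppose none of the five bounds fails. Then $G_0=\{i:\chi_i=1\}$ has size at least $(1-3\eta)n$, and every unit $u$ satisfies
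\begin{gather*}
\frac34\le\frac1n\sum_{i\in G_0}\ip{x_i,u}^2\le\frac98,\qquad\frac1n\sum_{i\in G_0}\ip{x_i,u}^k\le2C^{k/2},\\
\frac1n\sum_{i\in G_0}\xi_i^k\le2\sigma^k,\qquad\Big|\frac1n\sum_{i\in G_0}\xi_i\ip{x_i,u}\Big|\le3\sqrt C\sigma\eta^{1-2/k}.
\end{gather*}

Let $G$ be the set of uncorrupted indices in $G_0$. Then $|G|\ge(1-4\eta)n$, and \eqref{eq:R2} is immediate. For admissible $w$ and $i\in G_0$, put $b_i=1/n-w_i\mathbf 1[i\in G]$. These numbers lie in $[0,1/n]$ and add up to at most $17\eta$. By H\"older's inequality,
\[
\sum_{i\in G_0}b_i\ip{x_i,u}^2\le17C\eta^{1-2/k}\le\tfrac14,\qquad\sum_{i\in G_0}b_i|\xi_i\ip{x_i,u}|\le17\sqrt C\sigma\eta^{1-2/k}.
\]
Combining these with the bounds on the sums over $G_0$ gives \eqref{eq:R1} and \eqref{eq:R3}.
\end{proof}

\section{Statistical and Computational Limits}

\paragraph{The Error.}
When the noise may depend on $x$, every estimator has excess error $\Omega(\eta^{2-4/k})$ on some hypercontractive distribution with noise of constant scale \cite{BP21}. For constant $C$, Theorem~\ref{thm:main} matches this at $k=4$. For $k>4$ it is off by a factor $d^{(1/4+\delta)(1-4/k)}$, so the algorithm of \cite{BP21} remains better on distributions that do have certificates.

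\paragraph{The Fraction of Corruptions.}
We do not obtain a constant $\eta$ and polynomial time together, and we do not know whether this is possible without a certificate. It cannot be achieved just by improving the finder, since under the Exponential Time Hypothesis no polynomial-time finder has a constant ratio \cite{BBH12}. On the other hand, Lemmas~\ref{lem:opt} and~\ref{lem:gen} turn any fourth-moment $\gamma$-finder into a regression algorithm for $\eta=\Omega(1/(C^2\gamma))$. Whether $\gamma=d^{\varepsilon}$ is possible in polynomial time for every $\varepsilon>0$, as asked in \cite{HT26}, remains open.

\end{document}
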